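# A First-Moment Proof of the Computable Shell Decomposition Bound

Claude

*Autonomous unpublished manuscript*

**Abstract**

Langford and McAllester bounded the true error of every hypothesis in a finite class in terms of its training error and the histogram of training errors of the class. Their proof joins a distribution-dependent union bound to a separate estimate of shell sizes, which rests on a PAC-Bayesian exponential moment lemma. We prove the same theorem, with the same constants, by applying Markov's inequality once to a weighted count of deviating hypotheses. The argument takes two paragraphs. Its only other ingredients are the Chernoff and Pinsker inequalities for a single coin, both proved here. The same count also handles priors, arbitrary shells and narrower histogram windows.

**Keywords:** Shell bounds, generalization error, first moment method, Chernoff bound

## 1. Introduction

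Take a finite hypothesis class and a sample of size $m$, and sort the hypotheses by true error into $m$ *shells* of width $1/m$. The gap between the training error and the true error of a hypothesis is governed by the size of its shell, which may be far smaller than the class. Shell sizes cannot be observed. The main theorem of Langford and McAllester [7, Theorem 3.3] says that each may be replaced by twice the number of hypotheses whose *training* error lies in a window around the shell. We give a short, self-contained proof of that theorem.

Two extreme examples show what a proof has to exclude. Let a shell contain $n$ hypotheses. If their training errors are independent, the histogram is reliable, and the danger is that one hypothesis has a very large deviation. If their training errors always coincide, none is luckier than the rest, but a moderate deviation can carry all $n$ out of the window together.

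One sum covers both dangers. Charge a hypothesis $1$ for a very large deviation and $2/n$ for a moderate one, and add the charges over the whole class. With suitable thresholds the expected total is at most $\delta$, so the total is below $1$ with probability at least $1-\delta$. In that case no hypothesis has paid the first charge, and fewer than half of any shell have paid the second. The theorem follows at once.

Shell decompositions are due to Haussler, Kearns, Seung and Tishby [4]. The shells used here, and the idea of finding half of each shell in its window, come from [7], where that step uses a lemma of McAllester [9]. The closest other work is Langford's thesis [6], which sharpens the bound and improves on that lemma (see [7, Section 7]). We have not had the thesis at hand. As we recall it, the proportion of atypical hypotheses is there controlled directly by Markov's inequality, in a lemma that is then joined to a distribution-dependent bound. We claim no credit for that use of Markov's inequality.

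The counting also has precedents in multiple testing. Taken separately, our two charges correspond to the Bonferroni rule and to the median case of Rüger's rule [10]; see Vovk and Wang [11] for an account. Hommel [5] combines several such thresholds, as does the "Occam's hammer" of Blanchard and Fleuret [1]. Our contribution is the observation that a single sum with two thresholds yields the entire computable shell bound.

## 2. Mathematical Preliminaries

Throughout, $m\ge 1$ and $0<\delta<1$. As in [7], the prefix $\forall^\delta S$ abbreviates "with probability at least $1-\delta$ over the sample $S$". We write $\mathbf 1[\cdot]$ for an indicator and $\mathtt{lub}$ for the least upper bound. For $x,p\in[0,1]$ let

$$D(x\|p)=x\ln\frac xp+(1-x)\ln\frac{1-x}{1-p},$$

where a term $a\ln(a/b)$ is $0$ if $a=0$ and is $\infty$ if $a>0=b$.

We need two classical facts. The first is Chernoff's inequality [3]. If $\hat p$ is the frequency of heads in $m$ independent tosses of a coin with bias $p$, then for every $t>0$,

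$$\Pr\left(e^{mD(\hat p\|p)}>t\right)\le \frac 2t. \tag{1}$$

The second is Pinsker's inequality,

$$D(x\|p)\ge 2(x-p)^2. \tag{2}$$

Both are quoted without proof in [7]. We include the standard arguments for completeness. If $p\in\{0,1\}$, then $\hat p=p$ almost surely and $D(x\|p)=\infty$ for $x\ne p$, so both are trivial. Assume $0<p<1$.

For (1), let $x$ be the least multiple of $1/m$ in $[p,1]$ with $e^{mD(x\|p)}>t$, if there is one. The part of the event on which $\hat p\ge p$ is contained in $\{\hat p\ge x\}$, and is empty if there is no such $x$. Changing the bias from $p$ to $x$ multiplies the probability of a sequence with $i$ heads by $(\frac xp)^i(\frac{1-x}{1-p})^{m-i}$. This factor is nondecreasing in $i$ and equals $e^{mD(x\|p)}>t$ at $i=mx$. Hence $t\Pr(\hat p\ge x)\le 1$. Exchanging heads and tails handles the part on which $\hat p\le p$.

For (2), the function $x\mapsto D(x\|p)$ and its derivative vanish at $p$, and its second derivative is $\frac1{x(1-x)}\ge4$.

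Finally we fix the learning problem. Let $\mathcal H$ be a finite class of hypotheses, each predicting a label in $\{0,1\}$. The sample $S$ consists of $m$ labeled examples drawn independently from a fixed distribution. The true error $e(h)$ is the probability that $h$ mislabels a random example, and the training error $\hat e(h)$ is the proportion of $S$ that it mislabels. Thus (1) applies to each $h$ with $p=e(h)$ and $\hat p=\hat e(h)$. Nothing is assumed about the dependence between different hypotheses.

## 3. The Upper Bound

We use the definitions of [7] unchanged. For $p\in[0,1]$ put

$$\lceil\lceil p\rceil\rceil=\frac{\max(1,\lceil mp\rceil)}{m}.$$

This is one of $\frac1m,\dots,\frac mm$ and lies within $\frac1m$ of $p$. The $k$th shell is $\mathcal H(\frac km)=\{h\in\mathcal H:\lceil\lceil e(h)\rceil\rceil=\frac km\}$. Its observable substitute, and the corresponding complexity term, are

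$$\hat{\mathcal H}\left(\tfrac km,\delta\right)=\left\{h\in\mathcal H:\ \left|\hat e(h)-\tfrac km\right|\le\frac1m+\sqrt{\frac{\ln(16m^2/\delta)}{2m-1}}\right\},$$

$$\hat s\left(\tfrac km,\delta\right)=\ln\max\left(1,\ 2\left|\hat{\mathcal H}\left(\tfrac km,\delta\right)\right|\right).$$

**Theorem 3.1 (Langford and McAllester [7, Theorem 3.3])** *The training errors and their histogram bound all the true errors simultaneously. In symbols, $\forall^\delta S$, $\forall h\in\mathcal H$,*

$$e(h)\le\mathtt{lub}\left\{q:\ D(\hat e(h)\|q)\le\frac{\hat s(\lceil\lceil q\rceil\rceil,\delta)+\ln(4m/\delta)}{m}\right\}.$$

**Proof** Put $M=4m/\delta$ and $Y(h)=e^{mD(\hat e(h)\|e(h))}$. Let $n(h)$ be the size of the shell containing $h$; this does not depend on $S$. Define

$$Z=\sum_{h\in\mathcal H}\left(\mathbf 1\big[Y(h)>n(h)M\big]+\frac{2}{n(h)}\,\mathbf 1\big[Y(h)>2M\big]\right). \tag{3}$$

By (1), each of the two terms belonging to $h$ has expectation at most $\frac{2}{n(h)M}$. Since $\sum_h 1/n(h)$ is the number of nonempty shells, $\mathrm E\,Z\le 4m/M=\delta$. By Markov's inequality, $Z<1$ with probability at least $1-\delta$.

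Suppose $Z<1$, and take any $h$, say $h\in\mathcal H(\frac km)$. By (3) we have $Y(h)\le n(h)M$, and more than half of the members $g$ of this shell have $Y(g)\le 2M$. By (2), each such $g$ satisfies

$$\left|\hat e(g)-\tfrac km\right|\le\frac1m+|\hat e(g)-e(g)|\le\frac1m+\sqrt{\frac{\ln(8m/\delta)}{2m}},$$

and so lies in $\hat{\mathcal H}(\frac km,\delta)$. Hence $n(h)\le 2|\hat{\mathcal H}(\frac km,\delta)|$, and

$$mD(\hat e(h)\|e(h))\le\ln n(h)+\ln M\le\hat s(\lceil\lceil e(h)\rceil\rceil,\delta)+\ln\frac{4m}{\delta}.$$

So $q=e(h)$ belongs to the set in the theorem. ∎

## 4. Improvements

The proof of the main theorem is complete, and this section is not needed for it. We record that the same count allows any division into shells, a window measured in KL divergence, and weights on the hypotheses in the tradition of Occam's razor bounds [2]. Related refinements appear in [6]. The point here is that these ones need no further idea.

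Let $\mathcal H$ be finite or countable, with weights $\pi(h)>0$ of finite sum, and write $\pi(A)=\sum_{h\in A}\pi(h)$. Let $I_1,\dots,I_K$ be a partition of $[0,1]$ into intervals. The weights and the partition are chosen before the sample is drawn. Define the observable sets

$$W_k=\left\{g\in\mathcal H:\ mD(\hat e(g)\|p)\le\ln\frac{8K}{\delta}\ \text{ for some }p\in I_k\right\}.$$

**Theorem 4.1** *The weight of a hypothesis may be normalized by the weight of its window. In symbols, $\forall^\delta S$, for all $k$ and all $h$ with $e(h)\in I_k$,*

$$mD(\hat e(h)\|e(h))\le\ln\frac{2\pi(W_k)}{\pi(h)}+\ln\frac{4K}{\delta}.$$

**Proof** Let $A_k=\{h:e(h)\in I_k\}$. Define $Z$ by (3), now with $M=4K/\delta$ and $n(h)=\pi(A_k)/\pi(h)$ for $h\in A_k$. Then $\sum_h1/n(h)\le K$, so $\mathrm E\,Z\le\delta$ as before, and $Z<1$ with probability at least $1-\delta$.

Suppose $Z<1$ and $h\in A_k$. Then $Y(h)\le n(h)M$, and the members $g$ of $A_k$ with $Y(g)\le2M$ carry more than half of its weight. They lie in $W_k$, as $p=e(g)$ shows. Therefore $Y(h)\le 2M\pi(W_k)/\pi(h)$. ∎

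With unit weights and the $m$ shells of Section 3, inequality (2) gives $W_k\subseteq\hat{\mathcal H}(\frac km,\delta)$. Theorem 4.1 therefore contains Theorem 3.1.

## 5. Discussion and Conclusion

Both the original proof and ours start from (1) and (2). From there, the proof in [7] takes the following probabilistic steps.

1. Union bounds within and across shells give an uncomputable bound (their Lemma 3.1).
2. The tail bound is integrated to bound the expectation of $e^{(2m-1)(\hat e(h)-e(h))^2}$.
3. Markov's inequality over samples turns this into a high-probability statement. Steps 2 and 3 make up their Lemma 3.4, which is quoted from [9].
4. Markov's inequality over hypotheses places half of a shell in its window.
5. Another union bound across shells gives their Lemma 3.2.
6. A last union bound joins Lemmas 3.1 and 3.2.

Here the six steps are replaced by the estimate $\Pr(Z\ge1)\le\mathrm E\,Z\le\delta$. What the theorem needs from Lemmas 3.1 and 3.2 is read off the one inequality $Z<1$, and Lemma 3.4 has no counterpart. Shortening steps 2 to 4 by a direct tail estimate would still leave two high-probability statements to prove and combine. The sum (3) removes that division as well.

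The indicators in (3) are what preserve the constants. The obvious smooth substitute, $\sum_h Y(h)/(n(h)M)$, has the same two consequences when it is below $1$. However, Maurer [8] shows that $\mathrm E\,Y(h)\ge\sqrt m$ when $m\ge2$ and $0<e(h)<1$, so this substitute can have expectation $\delta\sqrt m/4$ or more. An exponential moment pays for deviations of every size, whereas the shell bound depends on only two: the largest deviation in a shell and the median one.

## References

[1] G. Blanchard and F. Fleuret. Occam's hammer: a link between randomized learning and multiple testing FDR control. arXiv:math/0608713, 2006.

[2] A. Blumer, A. Ehrenfeucht, D. Haussler and M. K. Warmuth. Occam's razor. *Information Processing Letters*, 24:377–380, 1987.

[3] H. Chernoff. A measure of asymptotic efficiency for tests of a hypothesis based on the sum of observations. *Annals of Mathematical Statistics*, 23:493–507, 1952.

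[4] D. Haussler, M. Kearns, H. S. Seung and N. Tishby. Rigorous learning curve bounds from statistical mechanics. *Machine Learning*, 25:195–236, 1996.

[5] G. Hommel. Tests of the overall hypothesis for arbitrary dependence structures. *Biometrical Journal*, 25:423–430, 1983.

[6] J. Langford. *Quantitatively Tight Sample Complexity Bounds*. PhD thesis, Carnegie Mellon University, 2002.

[7] J. Langford and D. McAllester. Computable shell decomposition bounds. *Journal of Machine Learning Research*, 5, 2004. Preliminary version in *COLT*, 2000.

[8] A. Maurer. A note on the PAC Bayesian theorem. arXiv:cs/0411099, 2004.

[9] D. McAllester. PAC-Bayesian model averaging. *Computational Learning Theory (COLT)*, 1999.

[10] B. Rüger. Das maximale Signifikanzniveau des Tests "Lehne $H_0$ ab, wenn $k$ unter $n$ gegebenen Tests zur Ablehnung führen". *Metrika*, 25:171–178, 1978.

[11] V. Vovk and R. Wang. Combining p-values via averaging. arXiv:1212.4966.
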